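# Feasibility Recovery by Projections: Exponential in the Worst Case, Polynomial Under Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many updates projection-based constrained policy optimization (PCPO) needs to repair a policy that violates its constraint. The $L^2$ projection of PCPO is a policy gradient step on the cost with Polyak's step size. For tabular softmax policies and exact gradients, we show that this step behaves like the simplex method. Its worst case is exponential: with $n$ states and two actions, PCPO can violate a strictly feasible constraint by a constant for $2^{\Omega(n)}$ updates. Multiplying each projection by a random factor in $[1,1+\sigma]$ removes every bad case. With high probability, repeated projections then reduce the violation to $\varepsilon$ in $\tilde O(n^3m^6/(1-\gamma)^2)$ steps on every feasible problem with $n$ states, $m$ actions and discount $\gamma$. The bound is polylogarithmic in $1/\varepsilon$ and in $\log(1/\sigma)$, and it depends on the initial policy only through an iterated logarithm. It needs no exploration assumption: the start distribution is arbitrary and does not enter the bound.

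## 1 Introduction

Reinforcement learning agents in physical or shared systems must keep an expected cost below a limit. Some violations during training are unavoidable, because the initial policy is arbitrary and each update relies on a local model of the cost. It therefore matters how quickly an algorithm returns to the constraint set.

PCPO (Yang et al., 2020) was designed for this situation. It follows each reward step with a projection onto the linearized constraint, in either Kullback-Leibler (KL) divergence or the $L^2$ norm. Its authors report fast recovery and find that the $L^2$ projection satisfies constraints better. However, their guarantee for infeasible policies covers one update with the KL projection. It does not say when feasibility is restored.

Existing theory does not answer this question for the $L^2$ projection, which moves along the plain policy gradient. With a small constant step size, that direction can take time doubly exponential in the horizon (G. Li et al., 2021). The published rates for it assume a start distribution with full support, but in a constrained problem the start distribution is part of the constraint. Moreover, the projection step becomes unboundedly long where the gradient is small, so smoothness arguments do not apply.

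We first show that the worst case is exponential. We construct a problem on which PCPO visits every vertex of a Klee–Minty cube while its constraint violation stays above a constant. No schedule of relaxation factors fixed in advance prevents this. We also prove that repeated projections always recover within a singly exponential number of steps.

We then show that a tiny perturbation makes recovery polynomial on every instance. Slow runs require two logits to collide with extreme precision. A random relative change in the step size rules this out, even if it is doubly exponentially small. No regularizer, Fisher matrix or exploratory start distribution is needed. Setting the threshold to the optimal cost gives a polynomial guarantee for softmax policy gradient with a perturbed Polyak step size in unconstrained problems.

## 2 Preliminaries

We consider a constrained Markov decision process (CMDP) (Altman, 1999) with $n$ states and at most $m\ge2$ actions per state. It has transition kernel $P$, reward $R$, cost $C\in[0,1]$, discount $\gamma\in(0,1)$ and an arbitrary start distribution $\mu$. Let $H\doteq1/(1-\gamma)$. The constraint is

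$$J^C(\pi)\doteq\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tC(s_t,a_t)\Big]\le h,$$

and $J^R$ is defined in the same way. The CMDP is *feasible* if some policy satisfies the constraint.

Policies are tabular softmax: $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. We call the entries of $\theta$ logits. Let $w^\pi(s)\doteq\sum_t\gamma^t\Pr_\pi(s_t=s)$. For any bounded payoff, let $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ be the value, action-value and advantage functions, and let $J(\pi)=\mathbb E_{s\sim\mu}V^\pi(s)$. We use two standard identities (Kakade & Langford, 2002; Agarwal et al., 2021):

$$J(\pi')-J(\pi)=\sum_{s,a}w^{\pi'}(s)\pi'(a|s)A^\pi(s,a),\qquad \frac{\partial J}{\partial\theta(s,a)}=w^\pi(s)\pi(a|s)A^\pi(s,a).\tag{1}$$

We write $f^{(j)}$ for the $j$-fold composition of $f$. The size of the initial policy is measured by $\nu\doteq\log^*\|\theta^0\|_\infty$, the least $j\ge0$ with $\exp^{(j)}(1)\ge\|\theta^0\|_\infty$.

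## 3 Feasibility Recovery by Projections

**PCPO Update.** Let $\pi^k=\pi_{\theta^k}$, and let $b_k\doteq J^C(\pi^k)-h$ be its violation. Let $\mathbf g_k$ and $\mathbf a_k$ be the gradients of $J^R$ and $J^C$, and let $\mathbf F_k$ be the Fisher matrix. With trust-region radius $\delta$ and the $L^2$ projection, the update of Yang et al. (2020) is

$$\theta^{k+1}=\theta^k+\mathbf v_k-\max\Big(0,\frac{\mathbf a_k^\top\mathbf v_k+b_k}{\|\mathbf a_k\|_2^2}\Big)\mathbf a_k,\qquad \mathbf v_k=\sqrt{\frac{2\delta}{\mathbf g_k^\top\mathbf F_k^\dagger\mathbf g_k}}\,\mathbf F_k^\dagger\mathbf g_k.\tag{2}$$

**Repeated Projections.** To isolate recovery, we drop the reward step while $b_k>0$ and allow a relaxation factor $\xi_k$:

$$\theta^{k+1}=\theta^k-\xi_k\frac{b_k}{\|\mathbf a_k\|_2^2}\,\mathbf a_k,\qquad \xi_k\in[\tfrac12,2H].\tag{3}$$

The choice $\xi_k=1$ is the exact projection onto the linearized constraint, and it is also the step of Polyak (1969). Yang et al. scale the cost gradient by $1-\gamma$ in their formulas, which corresponds to $\xi_k=H$. Our results cover both conventions. In a feasible CMDP, $b_k>0$ implies $\mathbf a_k\ne0$ (see Step 1 of Lemma S.5).

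### 3.1 Worst-case Bounds on the Number of Projections

The first theorem shows that recovery can be exponentially slow, even with a constant feasibility margin and a start distribution that covers every state.

**Theorem 3.1 (Exponential Lower Bound on Recovery).** *For every integer $K\ge1$ there is a CMDP with $n=4K+3$, $m=2$, $H=8K$, $\min_s\mu(s)\ge1/(2n)$ and $h=\min_\pi J^C(\pi)+1/20$ that has the following property. For every sequence $\xi_k\in[\frac12,2H]$ fixed in advance, there is a $\theta^0$ with $\|\theta^0\|_\infty\le550K$ such that the iterates of Eq. (3) satisfy*

$$J^C(\pi^k)>h+\tfrac1{20}\qquad\text{for all }k\le2^{K+1}.$$

*The same conclusion holds for the full PCPO update in Eq. (2), for every $\delta>0$.*

*Proof.* The construction is in Section S.1. ∎

To see the mechanism, suppose that the policy is nearly deterministic. A projection sends the smallest logit gap $x$ to roughly $e^x$. In the same step, a gap near $2x$ whose gradient points toward zero can be cancelled almost exactly. We call this a *collision*. After a collision the gradient is larger and the steps are shorter, so earlier work must be repeated. We nest collisions recursively, as in the Tower of Hanoi.

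The next theorem shows that the projections nevertheless always recover.

**Theorem 3.2 (Exponential Upper Bound on Recovery).** *Consider any feasible CMDP, any $\theta^0$, any factors $\xi_k\in[\frac12,2H]$ and any $\varepsilon\in(0,1]$. Eq. (3) reaches $J^C(\pi^k)\le h+\varepsilon$ within*

$$(nm)^{O\left(\nu+m^2H^2\log^2(3H/\varepsilon)\right)}$$

*steps.*

*Proof.* The argument is in Sections S.2 and S.3. ∎

## 4 Perturbed Projection Updates

A collision needs a very precise step size. Algorithm 1 avoids collisions by randomizing that step size.

**Algorithm 1: Recovery by Perturbed Projections**

> Input: $\theta^0$, tolerance $\varepsilon$, noise level $\sigma\in(0,1]$.
> For $k=0,1,2,\dots$:
> 1. Evaluate $b_k$ and $\mathbf a_k$. If $b_k\le\varepsilon$, return $\pi^k$.
> 2. Draw $\xi_k$ uniformly from $[1,1+\sigma]$.
> 3. Compute $\theta^{k+1}$ by Eq. (3).

**Analysis of the Perturbed Update Rule.** The guarantee holds for any noise with bounded density.

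**Theorem 4.1 (Polynomial Recovery Without Exploration).** *Consider any feasible CMDP, any $\theta^0$ and any $\varepsilon,\sigma,p\in(0,1]$. Suppose that each $\xi_k\in[\frac12,2H]$ has density at most $1/\sigma$ given the past. Define*

$$\iota\doteq\log\frac{nmH}{\varepsilon}+\log\log\frac4{p\sigma}.$$

*With probability at least $1-p$, Eq. (3) reaches $J^C(\pi^k)\le h+\varepsilon$ within*

$$O\big(n^3m^6H^2(1+\nu)\,\iota^7\big)$$

*steps. The implied constant is absolute. The expected cost from each state is nonincreasing along the run.*

*Proof.* The argument is completed in Section S.4. ∎

Theorem 4.1 contains no distribution mismatch coefficient, feasibility margin or smallest transition probability. It remains polynomial for $\sigma=2^{-2^n}$. In particular, it applies to the initial policies of Theorem 3.1, so their small action probabilities do not by themselves explain the slow runs. Some dependence on $\sigma$ is necessary, since by continuity those runs persist when $\sigma$ is small enough.

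The theorem has three further consequences.

1. If $\min_\pi J^C(\pi)\le h-\varepsilon$, running Algorithm 1 with threshold $h-\varepsilon$ returns a policy that satisfies the constraint exactly.
2. If $h=\min_\pi J^C(\pi)$, the returned policy is $\varepsilon$-optimal for the unconstrained problem with cost $C$.
3. Randomness can be replaced by a test. The values of $\xi_k$ that cause a collision form a few short intervals, computable from $\theta^k$, $\mathbf a_k$ and $b_k$. Any choice outside them gives the same bound (Section S.4).

The proof sorts steps by their length $\ell$ into the levels of a tower of exponentials. A short step removes an inverse-polynomial fraction of the violation. A long step takes two logits at distance about $\log\ell$ and separates them by about $\ell$. Without collisions, each pair of logits can be used only once at each high level. Finally, the tower has polynomial height: large step sizes force updates at every state that an optimal policy needs, however rarely the current policy visits it.

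## 5 Related Work

**Policy Optimization with Constraints.** Constrained policy optimization (Achiam et al., 2017) handles infeasibility with a trust-region step on the cost. Global rates are known for natural gradient and primal-dual methods (Xu et al., 2021; Ding et al., 2023) and for augmented Lagrangian methods (Lu et al., 2026). Fatkhullin et al. (2025) project onto shifted linearized constraints under hidden convexity. They need a reparameterization with a Lipschitz inverse, which fails for unbounded softmax logits.

**Softmax Policy Gradient.** Agarwal et al. (2021) prove asymptotic convergence when $\mu$ has full support. Mei et al. (2020) give a rate whose constant depends on the smallest probability of an optimal action along the run. Linear rates for normalized, adaptive and line-search steps keep such a constant (Mei et al., 2021; Liu et al., 2024; Lu et al., 2024). Polynomial bounds are available with a log barrier or the natural gradient (Agarwal et al., 2021), or with a different parameterization (Labbi et al., 2026).

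Y. Li et al. (2024) study Polyak's step empirically. They observe that it explodes near deterministic policies under sampling noise, and they add a cap and an entropy term. With exact gradients, these very long steps are what drive Theorem 4.1.

We use two ideas from this literature. Liu et al. (2024) proved that every step size gives monotone improvement, which is the first claim of Lemma S.3. Conservation of the logit sum and persistence of orderings between actions are used by Agarwal et al. (2021) and Mei et al. (2020).

**Worst Cases and Perturbations.** Our cube adapts the example of Klee & Minty (1972), in the form given for policy iteration by Melekopoglou & Condon (1994). The new part is forcing a gradient method to traverse it. The contrast between Theorems 3.1 and 4.1 parallels smoothed analysis (Spielman & Teng, 2004), although we perturb the step and leave the instance fixed. Du et al. (2017) show a similar contrast for gradient descent near saddle points.

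**Comparison to PCPO (Yang et al., 2020).** Their Theorem 3.2 bounds the violation after one update with the KL projection. Their analysis of the $L^2$ projection assumes a convex constraint set and concerns stationary points. Our results treat the actual nonconvex constraint and count the steps to feasibility.

## 6 Conclusion

We have shown that recovery by $L^2$ projections takes exponentially many steps in the worst case, and polynomially many on every instance after a tiny perturbation.

The results concern one constraint, tabular policies, exact gradients and exact arithmetic. They count updates and not bit operations, since the logits can become extremely large. The lower bound applies to the full PCPO update, while the upper bounds apply to consecutive projections. Two questions remain open: (1) whether the KL projection has the same two regimes, and (2) whether the polynomial bound survives sampled gradients.

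## S Supplementary Materials

### S.1 Proof of Theorem 3.1: Exponential Lower Bound on Recovery

We define the CMDP, prove that single steps can be inverted, and then build a long run backward in time.

**The CMDP.** Let $\kappa=1/(8K)$, $\gamma=1-\kappa$ and $M=3K+1$. We describe the cost through the payoff $1-2C$, which is zero unless stated otherwise. In this subsection $V$, $Q$ and $J$ refer to this payoff, so $J^C=(H-J)/2$.

There is an absorbing sink. The states $1,\dots,M$ are *switches* with actions $+$ and $-$.

- **Chain switches, $K+1\le i\le M$.** Action $-$ leads to the sink. For $i<M$, action $+$ pays $-\kappa$ and leads to $i+1$. For $i=M$, it pays $1$ and leads to the sink.
- **Cube switches, $1\le i\le K$.** Action $+$ leads to $i+1$. Action $-$ leads to a separate one-action state, whose payoff and transition law are the averages of those of the two actions at $i+1$.
- **Reward state.** One more state has no incoming transitions and two actions leading to the sink. Their rewards $R$ are $1$ and $0$. The reward is zero elsewhere.

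The distribution $\mu$ puts half its mass on switch $K+1$ and spreads the other half uniformly over all states. Set $h=\min_\pi J^C(\pi)+1/20$.

The Fisher matrix is block diagonal over states. Hence $\mathbf v_k$ is supported on the reward state, where $\mathbf a_k$ vanishes. On the switches, Eq. (2) therefore coincides with Eq. (3) for $\xi_k=1$, and it suffices to treat Eq. (3).

Let $x_i=\theta(i,+)-\theta(i,-)$, $\pi_i=\pi(+|i)$ and $\Delta_i=Q(i,+)-Q(i,-)$. Then $\Delta_M=1$ and

$$\Delta_i=\gamma\pi_{i+1}\Delta_{i+1}-\kappa\quad(K<i<M),\qquad \Delta_i=\gamma(\pi_{i+1}-\tfrac12)\Delta_{i+1}\quad(i\le K).$$

In particular, $|\Delta_i|\le1$.

Call $x$ *saturated* if $x_{K+1}<0$ and all $|x_i|\ge500K$. Each $\pi_i$ is then within $\kappa/2$ of $0$ or $1$. The sign $d_i(c)$ of $\Delta_i$ depends only on the sign vector $c=\operatorname{sign}x$, as follows.

- For a chain switch with $c_j=+$ for all $j>i$, we have $\Delta_i\ge1-2K\cdot\frac52\kappa=\frac38$. For any other chain switch, $\Delta_i\le-\kappa/2$.
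- For a cube switch, $d_i=c_{i+1}d_{i+1}$ and $|\Delta_i|\ge|\Delta_{i+1}|/4$.

Call switch $i$ *good* if $c_i=d_i(c)$, and *bad* otherwise. For $i\le K$,

$$c_id_i=c_ic_{i+1}\cdots c_K\,(c_{K+1}d_{K+1}).\tag{4}$$

Thus reversing the sign of a cube switch $l$ exchanges good and bad for exactly the switches $1,\dots,l$.

Let $u_i=w^\pi(i)\pi_i(1-\pi_i)\Delta_i$. Each switch is visited at most once, so $1/(2n)\le w^\pi(i)\le1$. Since $4^{-K}\kappa/(16n)\ge e^{-10K}$, saturated points satisfy

$$e^{-10K-|x_i|}\le|u_i|\le e^{-|x_i|}.\tag{5}$$

At a saturated point $V(K+1)\le\kappa/2\le1/16$, whereas the optimal value there is at least $1-2K\cdot2\kappa=1/2$. So the cost exceeds its minimum by at least $7/64$, and $b>1/20$. All values lie in $[-1,1]$, so $b\le1$. By Eq. (1), the update in Eq. (3) becomes

$$x\mapsto x+\frac{B(x)}{\|u(x)\|_2^2}\,u(x),\qquad B\doteq2\xi b\in[\tfrac1{20},32K].\tag{6}$$

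Define the scales $t_0=1000K$ and $t_{j+1}=e^{t_j}$.

**Lemma S.1.** *Fix $j\ge0$, a factor $\xi\in[\frac12,2H]$, a point $x'$, and a sign vector $c$ with $c_{K+1}=-$. Suppose the switches are partitioned into a pushed set $\mathcal P\neq\emptyset$, a reset set $\mathcal R$ and a frozen set $\mathcal F$ such that:*

- *for $i\in\mathcal P$, $\ \frac12t_{j+1}\le|x_i'|\le3t_{j+1}$ and $\operatorname{sign}x_i'=d_i(c)$;*
- *for $i\in\mathcal R$, $\ |x_i'|\le\frac32t_j$ and $\operatorname{sign}x'_i=c_i=-d_i(c)$;*
- *for $i\in\mathcal F$, $\ |x_i'|\ge3t_j$ and $\operatorname{sign}x_i'=c_i$.*

*Then Eq. (6) maps some saturated $x$ with sign vector $c$ to $x'$, where*

$$|x_i|\in[0.9t_j,1.1t_j]\text{ on }\mathcal P,\qquad |x_i|\in[1.9t_j,2.1t_j]\text{ on }\mathcal R,\qquad |x_i-x_i'|\le e^{-500K}\text{ on }\mathcal F.$$

*Proof.* We use the Poincaré–Miranda theorem (see Kulpa, 1997). It states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $i$, its $i$-th component is positive on one face orthogonal to axis $i$ and negative on the opposite face.

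Write $t=t_j$. Let $x$ range over the stated intervals with signs $c$, and let $\zeta\in[e^{2t-10K},e^{2t+10K}]$. Every such $x$ is saturated. Define

$$f_i=\zeta u_i(x)-(x_i'-x_i),\qquad f_0=\zeta B(x)-\|x'-x\|_2^2.$$

At a common zero, $x'-x=\zeta u$ and $\zeta=B/\|u\|_2^2$, so $x$ is the required preimage. By Eq. (5) and $10K\le t/100$,

$$e^{1.98t-|x_i|}\le\zeta|u_i|\le e^{2.01t-|x_i|}.$$

We check the faces in turn.

- For $i\in\mathcal P$, both $u_i$ and $x_i'-x_i$ have sign $d_i(c)$, and $|x_i'-x_i|\in[e^t/3,4e^t]$. The value $\zeta|u_i|$ is at least $e^{1.08t}$ on one face and at most $e^{0.91t}$ on the other.
- For $i\in\mathcal R$, both again have sign $d_i(c)$, and $|x_i'-x_i|\in[0.4t,2.1t]$. The value $\zeta|u_i|$ is at least $e^{0.08t}$ on one face and at most $e^{-0.09t}$ on the other.
- For $i\in\mathcal F$, we have $\zeta|u_i|\le e^{1-0.99t}<e^{-500K}$. So $f_i$ has the sign of $x_i-x_i'$ on both faces.
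- Finally, $\|x'-x\|_2^2\in[e^{2t}/9,16ne^{2t}]$. Since $32Ke^{-10K}<1/9$ and $e^{10K}/20>16n$, the function $f_0$ is negative at the smallest $\zeta$ and positive at the largest.

As $t\ge1000$, all the sign conditions hold. ∎

The run below has a known length, so each backward step can use its prescribed factor $\xi_k$. That length is below $e^{500K}$. Hence a switch moves by at most $1$ in total while it is frozen.

**Lemma S.2.** *Let $0\le l\le K$ and $j\ge2l$. Let $x'$ be saturated, with switches $1,\dots,l$ good and of magnitude in $[0.9t_j,1.1t_j]$, and with $|x_i'|\ge t_j/2$ for $i>l$. Then a run of $2^{l+1}-2$ steps through saturated points ends at $x'$. The switches $i>l$ are frozen throughout it. At its start, switches $1,\dots,l$ are bad and have magnitude at most $t_{j-1}$.*

*Proof.* For $l=0$ the run is empty. For $l\ge1$, we prepend four pieces in turn.

1. Apply the claim for $(l-1,j)$. At the start of that run, switches $1,\dots,l-1$ are bad with magnitude at most $t_{j-1}$. Switch $l$ is still good.
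2. Apply Lemma S.1 at index $j-1$, with unchanged signs, $\mathcal P=\{l\}$ and $\mathcal R=\{1,\dots,l-1\}$. In the preimage, switches $1,\dots,l$ have magnitudes in $[0.9t_{j-1},2.1t_{j-1}]$.
3. Apply Lemma S.1 at index $j-2$, with $\mathcal P=\{1,\dots,l\}$, $\mathcal R=\emptyset$ and the sign of switch $l$ reversed. By Eq. (4), this makes switch $l$ bad and switches $1,\dots,l-1$ good, which is the sign condition on $\mathcal P$. In the preimage, these $l$ switches have magnitudes in $[0.9t_{j-2},1.1t_{j-2}]$.
4. Apply the claim for $(l-1,j-2)$.

In pieces 2 and 3, the switches above $l$ may be frozen because $t_j/2-1\ge3t_{j-1}$. At the start of piece 4, switches $1,\dots,l$ are bad with magnitude at most $1.1t_{j-2}+1\le t_{j-1}$. The total length is $2(2^l-2)+2=2^{l+1}-2$. ∎

**Proof of Theorem 3.1.** Choose the final point as follows. Take $c_{K+1}=-$ and $c_i=+$ for $i>K+1$, and choose the cube signs so that all cube switches are good. Take $|x_i|=t_{2K}$ for $i\le K+1$, and $|x_i|=t_{2K+1}$ otherwise.

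Lemma S.2 with $(l,j)=(K,2K)$ gives a run of $2^{K+1}-2$ steps ending there. At its start, switches $1,\dots,K+1$ are bad and the others are good.

It remains to reach this start from small logits. First apply Lemma S.1 at index $2K$, with unchanged signs, $\mathcal R=\{1,\dots,K+1\}$ and all other switches pushed. All magnitudes in the preimage lie in $[0.9t_{2K},2.1t_{2K}]$.

Then, for $i=1,\dots,2K$, apply Lemma S.1 at index $2K-i$, with every switch pushed and the sign of switch $K+1+i$ changed to $-$. We verify the sign condition. Under the new signs, the directions $d$ are $-$ on switches $K+1,\dots,K+i$ and $+$ on the rest of the chain. These are the signs of the image point. Switch $K+1$ is now good, so by Eq. (4) every cube switch is good as well.

The last preimage has all $|x_i|\le1100K$. Set $\theta^0(i,\pm)=\pm x_i/2$, and set the other logits to zero. The resulting run has $2^{K+1}+2K-1$ steps. All its points are saturated, so $b_k>1/20$ throughout. ∎

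### S.2 Bounds on the Progress and Length of Projection Steps

From here on, $V$, $Q$, $A$ and $J$ refer to the payoff $1-C$. A subscript $k$ refers to $\pi^k$, and a star denotes optimal values. Feasibility gives $b_k\le J^*-J_k\le H$. Define

$$u_k=-\mathbf a_k=\nabla J(\theta^k),\qquad \eta_k=\frac{\xi_kb_k}{\|u_k\|_2^2},\qquad y_k=\theta^{k+1}-\theta^k=\eta_ku_k,\qquad \ell_k=\|y_k\|_\infty.$$

Eq. (1) and $|A_k|\le H$ imply

$$\sum_ay_k(s,a)=0,\qquad |y_k(s,a)|\le H\eta_kw_k(s)\pi^k(a|s)\le H^2\eta_k\pi^k(a|s).\tag{7}$$

We also fix

$$\Gamma\doteq10nm^2H^3/\varepsilon^2,\qquad N\doteq\lceil H\log(3H/\varepsilon)\rceil,\qquad E(x)\doteq\exp(x^3).$$

Note that $\Gamma\ge40$, $8N\le\Gamma$ and $\gamma^NH\le\varepsilon/3$.

The first lemma bounds the progress of one step without using a lower bound on $\mu$.

**Lemma S.3.** *Every step satisfies $V_{k+1}(s)\ge V_k(s)$ for all $s$, and*

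$$b_k-b_{k+1}\ge\frac{b_k}{8n^2m^3H^2(1+\ell_k)^3}.$$

*Proof.* Drop the index $k$, and use primes for $k+1$. States with $w(s)=0$ are not updated, and we omit them from the sums. Let $v_s=\max_ay(s,a)\ge0$ and $Z_s=\sum_a\pi(a|s)e^{y(s,a)}\le e^{v_s}$. Since $\sum_a\pi(a|s)A(s,a)=0$,

$$\sum_a\pi'(a|s)A(s,a)=\frac{\sum_ay(s,a)(e^{y(s,a)}-1)}{\eta w(s)Z_s}\ge\frac{v_s(1-e^{-v_s})}{\eta w(s)}\ge\frac{v_s^2}{(1+\ell)\eta w(s)}.\tag{8}$$

Applying Eq. (1) from each start state gives $V'\ge V$.

Next we compare $w'$ with $w$. The entries of $y(s,\cdot)$ sum to zero, so $\|y(s,\cdot)\|_2\le mv_s$ and $\pi'(a|s)\ge e^{-mv_s}\pi(a|s)$. Let $P_\pi$ be the state transition matrix of $\pi$, and define

$$D=\operatorname{diag}(e^{-mv_s}),\qquad G=(I-\gamma P_\pi)^{-1},\qquad \tilde w^\top=\mu^\top(I-\gamma DP_\pi)^{-1}.$$

Then $\tilde w\le\min(w,w')$, and

$$(w-\tilde w)^\top=\tilde w^\top(I-D)\gamma P_\pi G\le\tilde w^\top(I-D)G.$$

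Let $f(s)$ be the expected discount at the first visit to $s$. The Markov property gives $w(s)=f(s)G(s,s)\le Hf(s)$ and $w(s')\ge f(s)G(s,s')$. Hence $w(s)G(s,s')\le Hw(s')$.

Put $q_s=\tilde w(s)/w(s)\le1$ and $S=\sum_sq_sv_s^2$. For every $s'$ we obtain

$$1-q_{s'}\le mH\sum_sq_sv_s\le mH\sqrt{nS}.$$

So either $S\ge1/(4nm^2H^2)$, or every $q_s\ge1/2$ and $S\ge\|y\|_2^2/(2m^2)$. Since $\|y\|_2^2\le nm\ell^2$, both cases give

$$S\ge\frac{\|y\|_2^2}{4n^2m^3H^2(1+\ell)^2}.$$

Eqs. (1) and (8) give $J'-J\ge S/((1+\ell)\eta)$. The claim follows from $\|y\|_2^2/\eta=\xi b\ge b/2$. ∎

For an interval $W$ of steps, define the *clock* of a state and the *flow* through an action:

$$\tau_W(s)=\sum_{k\in W}\eta_kw_k(s),\qquad \phi_W(s,a)=\sum_{k\in W}\eta_kw_k(s)\pi^k(a|s).$$

The next lemma takes the place of an exploration assumption. It shows that a large clock forces a large flow through every action.

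**Lemma S.4.** *Let $x\ge\Gamma$, and suppose that $\|\theta\|_\infty\le x$ at the start of $W$. If $\phi_W(s,a)\le x$ for some action $a$, then $\Gamma\tau_W(s)\le E^{(m)}(x)$.*

*Proof.* We consider only the logits at $s$. By Eq. (7), the logit of $a$ moves by at most $Hx$ in total, so it stays at least $-2Hx$.

Say that an action *sinks* when its logit first falls below $-3Hx$. While its logit is at most $-2Hx$, it is no more likely than $a$. Its moves during such steps therefore total at most $Hx$. By induction, a sunk action stays below $-2Hx$ and moves by at most $Hx$ during the rest of $W$.

Split $W$ into at most $m$ segments, starting a new one after each step in which an action sinks. Suppose a segment starts with all logits at most $z$ in magnitude, where $z\ge x$. Before each step of the segment, every logit is at least $-z-3Hx\ge-4Hz$. The logit sum is conserved and is at most $mx$. So every logit has magnitude at most $5mHz\le z^2$, and $\pi^k(a|s)\ge e^{-2z^2}/m$.

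The clock of the segment is thus at most $me^{2z^2}$ times its flow through $a$. By Eq. (7), the next segment starts with magnitudes at most $z+Hmxe^{2z^2}\le E(z)$.

We may therefore take $z=E^{(m-1)}(x)$ for every segment. This gives $\Gamma\tau_W(s)\le\Gamma mxe^{2z^2}\le z^3e^{2z^2}\le E(z)$. ∎

We can now bound all step lengths by a tower of polynomial height.

**Lemma S.5.** *If $b_k>\varepsilon$ for all $k\le T$, then for all $k<T$,*

$$\ell_k\le E^{(mN(mN+2))}\big(\max\{\Gamma,\|\theta^0\|_\infty\}\big).$$

*Proof.* Fix a deterministic policy $\pi^*$ that is optimal at every state, and write $a_s=\pi^*(s)$.

*Step 1: a bound on one step size.* Telescoping gives

$$\mathbb E_{\pi^*}\sum_{t<N}\gamma^tA_k(s_t,a_{s_t})\ge J^*-J_k-\gamma^NH\ge\varepsilon/2.$$

Let $\alpha=e^{-2\|\theta^k\|_\infty}/m$, a lower bound on all action probabilities. Then $w_k(s)\pi^k(a_s|s)\ge\alpha^N\sum_{t<N}\gamma^t\Pr_{\pi^*}(s_t=s)$. Summing over the states with $A_k(s,a_s)>0$ gives $\|u_k\|_2\ge\alpha^N\varepsilon/(2\sqrt n)$. Since $\xi_kb_k\le2H^2$,

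$$\eta_k\le\Gamma\big(me^{2\|\theta^k\|_\infty}\big)^{2N}.\tag{9}$$

*Step 2: epochs.* Let $x_0=\max\{\Gamma,\|\theta^0\|_\infty\}$, $z_i=E^{(mN+1)}(x_i)$ and $x_{i+1}=E(z_i)$. Divide the steps $k<T$ into consecutive epochs $i=0,1,\dots$. Epoch $i$ is *completed* by the first step at which the sum of its step sizes $\eta_k$ exceeds $z_i$.

Suppose that $\|\theta\|_\infty\le x_i$ when epoch $i$ starts. Before each of its steps, Eq. (7) gives $\|\theta^k\|_\infty\le x_i+H^2z_i\le z_i^2$. Eq. (9) then gives $\eta_k\le e^{7Nz_i^2}$. Both $\ell_k$ and $\|\theta^{k+1}\|_\infty$ are therefore at most $e^{8Nz_i^2}\le x_{i+1}$.

By induction, this holds for every epoch. It remains to show that fewer than $mN$ epochs are completed.

*Step 3: a completed epoch reaches all relevant states.* Call a path $s_0,\dots,s_t$ with $t<N$ *heavy* if $\mu(s_0)\ge1/\Gamma$ and $\gamma P(s_{j+1}|s_j,a_{s_j})\ge1/\Gamma$ for all $j<t$. Call a state *relevant* if it ends a heavy path. We claim that if epoch $i$ is completed and consists of the steps $W$, then

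$$\phi_W(s,a_s)>E(x_i)\quad\text{for every relevant }s.\tag{10}$$

Along a heavy path, $\phi_W(s_j,a_{s_j})\le\Gamma\tau_W(s_{j+1})$ and $\sum_{k\in W}\eta_k\le\Gamma\tau_W(s_0)$. Suppose Eq. (10) fails at the end of the path. Applying Lemma S.4 backward along the path, at most $N$ times, gives $\sum_{k\in W}\eta_k\le E^{(mN+1)}(x_i)=z_i$. This contradicts completion.

*Step 4: $m$ epochs perform one Bellman update.* Suppose that $m$ consecutive completed epochs run from time $k_0$ to time $k_1$. Let $\beta=\varepsilon/(3H)$. We claim that

$$V_{k_1}(s)\ge Q_{k_0}(s,a_s)-\beta\quad\text{for every relevant }s.\tag{11}$$

If this fails at $s$, monotonicity gives $A_k(s,a_s)\ge\beta$ for $k_0\le k\le k_1$. Let $c_0=\log(mH/\beta)\le\Gamma$, and define

$$I_k=\{a:\theta^k(s,a)>\theta^k(s,a_s)-c_0\}.$$

For $a\notin I_k$ we have $|y_k(s,a)|\le y_k(s,a_s)/m$. Hence $I_{k+1}\subseteq I_k$. These sets contain $a_s$, so they can shrink at most $m-1$ times. They therefore equal a fixed set $I$ from the start to the end of one of the $m$ epochs, say epoch $i$.

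During that epoch, the quantity

$$X_k=\sum_{a\in I}\big(\theta^k(s,a)-\theta^k(s,a_s)+c_0\big)$$

is nonnegative, and its initial value is at most $3mx_i$. Conservation of the logit sum gives

$$X_{k+1}-X_k=-\sum_{a\notin I}y_k(s,a)-|I|\,y_k(s,a_s)\le-\frac{y_k(s,a_s)}m.$$

By Eq. (10), the total decrease exceeds $\beta E(x_i)/m\ge\beta\Gamma x_i/m\ge3mx_i$. This contradiction proves Eq. (11).

*Step 5: conclusion.* Let $U$ be the set of states that are not relevant. Eq. (11) implies

$$V^*-V_{k_1}\le\gamma P_{\pi^*}(V^*-V_{k_0})+\beta+H\mathbf 1_U.$$

For $t<N$, a path ending in $U$ is not heavy. A union bound over its start and its transitions gives

$$\gamma^t\Pr_{\pi^*}(s_t\in U)\le(\gamma^t+t\gamma^{t-1})\,n/\Gamma.$$

These terms sum to at most $2nH^2/\Gamma$. If $mN$ epochs were completed by some time $k\le T$, iterating the Bellman inequality $N$ times would give

$$b_k\le J^*-J_k\le\gamma^NH+\beta H+2nH^3/\Gamma\le\varepsilon.$$

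This contradicts the hypothesis. ∎

### S.3 Proof of Theorem 3.2: Exponential Upper Bound on Recovery

Suppose that $b_k>\varepsilon$ for all $k\le T$, where $T\ge1$. Choose any $\lambda\ge\log(\Gamma T)$, and define

$$\lambda_j=\exp^{(j)}(\lambda),\qquad \Lambda_j=8m\lambda_j^2,\qquad L=2mN(mN+2)+\nu+1.$$

A step is *short* if $\ell_k<\Lambda_0$. It has *level* $j$ if $\Lambda_j\le\ell_k<\Lambda_{j+1}$.

We have $E(x)\le\exp^{(2)}(x)$ for $x\ge5$, and $\max\{\Gamma,\|\theta^0\|_\infty\}\le\lambda_{\nu+1}$. Lemma S.5 therefore shows that all levels are below $L$.

A short step has $1+\ell_k\le9m\lambda^2$. By Lemma S.3, the number of short steps satisfies

$$T_{\rm short}\le6000\,n^2m^6H^2\lambda^6\log(H/\varepsilon).\tag{12}$$

The following lemma counts the other steps.

**Lemma S.6.** *(a) For each step of level $j$, there are a state $s$ and actions $a^+,a^-$ with two properties. Before the step, both logits are within $4\lambda_j$ of the largest logit at $s$. After the step, $\theta(s,a^+)-\theta(s,a^-)\ge4m\lambda_j^2+1$.*

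*(b) An interval containing no step of level above $j$ contains at most $nm$ steps of level $j$.*

*Proof.* Since $\eta_k=\|y_k\|_2^2/(\xi_kb_k)\le2nm\ell_k^2/\varepsilon$, we have

$$mH^2\eta_k\le\Gamma\ell_k^2.\tag{13}$$

We also have $\Gamma\le e^{\lambda_j}$ and $\Lambda_{j+1}\le e^{3\lambda_j}$.

(a) Take an entry of $y_k$ with magnitude $\ell_k$. By Eq. (7), the same state has an entry of the opposite sign with magnitude at least $\ell_k/m$. Name the two actions $a^+$ and $a^-$ according to these signs.

By Eqs. (7) and (13), both have probability at least $1/(\Gamma\ell_k)\ge e^{-4\lambda_j}$. This gives the first property. After the step, their logit gap is at least $\ell_k-4\lambda_j\ge4m\lambda_j^2+1$.

(b) Define

$$\Psi_k(s,a)=\sum_{a'}\max\{0,\theta^k(s,a')-\theta^k(s,a)\}.$$

Then $\pi^k(a|s)\le e^{-\Psi_k(s,a)/m}$. Let $I$ be the set of actions whose logits exceed that of $a$ at time $k$. Actions outside $I$ are no more likely than $a$. Eqs. (7) and (13) therefore give

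$$\Psi_{k+1}(s,a)\ge\Psi_k(s,a)-\sum_{a'\notin I}y_k(s,a')-|I|\,y_k(s,a)\ge\Psi_k(s,a)-\Gamma\ell_k^2e^{-\Psi_k(s,a)/m}.$$

Within the interval, as long as $\Psi_k(s,a)\ge4m\lambda_j^2$, each step decreases it by at most

$$\Gamma e^{6\lambda_j-4\lambda_j^2}\le\Gamma e^{-\lambda}\le1/T.$$

By part (a), a step of level $j$ raises $\Psi(s,a^-)$ from at most $4m\lambda_j$ to at least $4m\lambda_j^2+1$. It then stays at least $4m\lambda_j^2$ for the rest of the interval. So each state-action pair plays the role of $(s,a^-)$ in at most one such step. ∎

**Proof of Theorem 3.2.** Let $T_j$ be the number of steps of level at least $j$. The steps of level above $j$ split the run into at most $1+T_{j+1}$ intervals. Lemma S.6(b) gives

$$1+T_j\le(nm+1)(1+T_{j+1}).\tag{14}$$

Since $T_L=0$, we obtain $T\le(nm+1)^L+T_{\rm short}$. Take $\lambda=\log(\Gamma T)$ in Eq. (12). The right side then grows only polylogarithmically in $T$, and the inequality forces $T\le(nm)^{O(L)}$. ∎

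### S.4 Proof of Theorem 4.1: Polynomial Recovery Without Exploration

We show that collisions are unlikely, and then count the high levels directly. Monotonicity of the cost was proved in Lemma S.3.

For an absolute constant $C_0\ge3$ chosen below, set

$$T=\lceil C_0n^3m^6H^2(1+\nu)\iota^7\rceil,\qquad \rho=\frac{p\sigma}{4THnm^2},\qquad \lambda=\log\big(\Gamma T\log(1/\rho)\big).$$

Step $k$ has a *collision* if, for some state $s$ and actions $a,a'$,

$$|\theta^{k+1}(s,a)-\theta^{k+1}(s,a')|<\rho\,|\theta^k(s,a)-\theta^k(s,a')|.$$

**Lemma S.7.** *With probability at least $1-p$, no step taken before time $T$ has a collision.*

*Proof.* Given the past, the new gap of a pair of actions is $d+\xi_kz$, where the old gap $d$ and the number $z$ are fixed. A collision requires $d\ne0$ and $|z|\ge|d|/(4H)$, because $\xi_k\le2H$ and $\rho\le1/2$.

The colliding values of $\xi_k$ then lie in an interval of length $2\rho|d|/|z|\le8H\rho$. This interval has conditional probability at most $8H\rho/\sigma$. A union bound over at most $T$ steps and $nm^2/2$ pairs gives the claim. ∎

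**Proof of Theorem 4.1.** Suppose that there is no collision and that $b_k>\varepsilon$ for all $k\le T$. Since $\lambda\ge\log(\Gamma T)$, the estimates of Section S.3 apply. For $j\ge2$,

$$\lambda_j\ge\exp(e^\lambda)\ge\rho^{-T}.$$

Consider the pair of actions that Lemma S.6(a) assigns to a step of level $j\ge2$. At all later times up to $T$, its gap has magnitude at least

$$\rho^T\cdot4m\lambda_j^2>4\lambda_j.$$

So this pair cannot be assigned to another step of level $j$. There are at most $nm^2/2$ pairs and $L$ levels, which gives $T_2\le nm^2L/2$.

Applying Eq. (14) twice gives $T_0\le3n^3m^4L$. Together with Eq. (12), this yields

$$T\le3n^3m^4L+6000\,n^2m^6H^2\lambda^6\log(H/\varepsilon).$$

Here $L=O(\nu+m^2H^2\iota^2)$ and $\lambda=O(\iota+\log(1+\nu)+\log C_0)$. The right side is therefore

$$O\big(n^3m^6H^2(1+\nu)\,\iota^7\log^6C_0\big),$$

which is smaller than $T$ for a sufficiently large absolute constant $C_0$. This is a contradiction. Hence every run without collisions reaches $b_k\le\varepsilon$ by time $T$, and Lemma S.7 completes the proof. ∎

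Randomness was used only in Lemma S.7. At each step, the colliding values of $\xi_k$ lie in explicit intervals of total length at most $p\sigma/T<\sigma$. Choosing any $\xi_k\in[1,1+\sigma]$ outside them gives the deterministic version stated in Section 4.
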